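# Guaranteed Gains from Antithetic Permutations: Sharp Covariance Bounds for Bruhat-Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that two Bruhat-increasing functions of a uniform random permutation of $n\ge2$ items have covariance at least $n^2/(4(n-1)^3)$ times the product of their Gini mean differences. The constant is best possible for every $n$. This gives a guaranteed amount of variance reduction for antithetic permutations and for disjoint random subsets. We also determine, to leading order as $n\to\infty$, the least covariance of two increasing events with given limiting probabilities in $(0,1)$.

## 1 Introduction

Many simulations average a function over random orderings of $n$ items. A cheap way to improve such an estimate is to use each generated ordering twice. If $\mathbf V=(I_1,\dots,I_n)$ is a uniform random permutation of $1,\dots,n$, the second run can use one of the antithetic permutations
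$$\mathbf V_1=(I_n,\dots,I_1),\qquad \mathbf V_2=(n+1-I_1,\dots,n+1-I_n).$$
Reversal is used, for instance, to estimate kernels on rankings [5] and Shapley values [6]. Ross [7, Theorem 2] proved that
$$\operatorname{Cov}(g(\mathbf V),h(\mathbf V_i))\le0,\qquad i=1,2, \tag{1}$$
when $g$ and $h$ are both Schur convex or both Schur concave. Johnson, Leader and Long [4, Theorem 1] later proved that events increasing in the strong Bruhat order are nonnegatively correlated. This extends (1) to a larger class of functions. They also treat some nonuniform distributions, which we do not consider.

These results give the sign of the covariance but not its size. For independent variables, Talagrand [8] and De, Nadimpalli and Servedio [2] bound the covariance of increasing functions in terms of how much they depend on common coordinates. Chan and Pak [1] determine when it vanishes, in the more general setting of the FKG inequality. For independent variables no positive bound can depend only on the distributions of the two functions, since the functions may use disjoint coordinates.

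We show that for permutations such a bound does exist. In Section 2 we replace the zero in (1), and in [4, Theorem 1], by an explicit quantity with the best constant for every $n$, and we find all the extremal events. In Section 3 we fix the probabilities of two increasing events and find their least covariance asymptotically. For two events of probability $1/2$, for example, the intersection has probability at least $\frac14+\frac{(\ln2)^2-o(1)}{4n}$. Section 4 gives an application to random subsets. To our knowledge these bounds are new.

## 2 Random Permutations

An *upward swap* interchanges two entries of a permutation, not necessarily adjacent, so as to move the larger one to the earlier position. Call a function *increasing* if no upward swap decreases it. This is monotonicity in the strong Bruhat order. An event is increasing if its indicator is, and $\operatorname{Cov}(A,B)$ denotes the covariance of the indicators.

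Given $v_1<\dots<v_n$, a function is Schur convex in the sense of [7] if it is nondecreasing in the vector of partial sums $v_{I_1}+\dots+v_{I_k}$, $1\le k\le n$. An upward swap lowers none of these sums, so Schur convex functions are increasing.

Let $\phi(x)=x(1-x)$. With $\mathbf V'$ an independent copy of $\mathbf V$, put
$$G(g)=\tfrac12E|g(\mathbf V)-g(\mathbf V')|=\int_{-\infty}^\infty\phi\big(P(g(\mathbf V)>s)\big)\,ds,\qquad c_n=\frac{n^2}{(n-1)^3}.$$
Thus $G(g)$ is half the Gini mean difference of $g(\mathbf V)$.

**Theorem 1.** Let $n\ge2$.

(a) If $A$ and $B$ are increasing events with probabilities $\alpha$ and $\beta$, then
$$\operatorname{Cov}(A,B)\ge c_n\,\alpha(1-\alpha)\,\beta(1-\beta). \tag{2}$$
For $0<\alpha,\beta<1$, equality holds exactly when the two events are $\{I_1=n\}$ and $\{I_n=1\}$, or are $\{I_1\ne1\}$ and $\{I_n\ne n\}$.

(b) If $g$ and $h$ are both increasing or both decreasing, then $\operatorname{Cov}(g(\mathbf V),h(\mathbf V))\ge c_nG(g)G(h)$, and
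$$\operatorname{Cov}(g(\mathbf V),h(\mathbf V_i))\le-c_n\,G(g)\,G(h),\qquad i=1,2. \tag{3}$$
For each $n$ and $i$ the constant in (3) is best possible, even for Schur convex functions.

The proofs in [7] and [4] condition on one end of the permutation, or of its inverse. We condition on the two ends in turn, and for this we need two lemmas.

Let $J_v$ be the position of the value $v$. Call $I_1$, $n+1-I_n$, $J_1$ and $n+1-J_n$ the *end variables*. The maps $\mathbf V\mapsto\mathbf V_1$ and $\mathbf V\mapsto\mathbf V_2$ reverse the direction of every swap. Their composition preserves it, and so does taking the inverse permutation. Hence any end variable can be carried to $I_1$ by a bijection that preserves increasing events. The first lemma is essentially [7, Lemma 1] and [4, Lemma 4].

**Lemma 1.** Let $A$ be increasing and let $Z$ be an end variable. Then $P(A\mid Z)$ is nondecreasing in $Z$. Given $Z$, the ranks of the $n-1$ entries other than the one that $Z$ specifies form a uniform permutation, of which $A$ is an increasing event.

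**Proof of Lemma 1.** Take $Z=I_1$. Interchanging the values $z$ and $z+1$ maps $\{I_1=z\}$ bijectively onto $\{I_1=z+1\}$ by an upward swap. An upward swap of the ranks of $I_2,\dots,I_n$ is an upward swap of $\mathbf V$. QED

Let $Z$ be uniform on $\{1,\dots,n\}$, and let $Z'$ be an independent copy. For functions $a=a(Z)$ and $b=b(Z)$ we use Chebyshev's identity
$$\operatorname{Cov}(a,b)=E\big[(a(Z')-a(Z))(b(Z')-b(Z));\,Z<Z'\big]. \tag{4}$$
Put $\kappa=n^2/(n-1)^2$, so that $c_n=\kappa/(n-1)$, and define
$$d(b)=\min_{1\le k<n}\big(E[b\mid Z>k]-E[b\mid Z\le k]\big)=\min_{1\le k<n}\frac{\operatorname{Cov}(1\{Z>k\},b)}{\phi(k/n)}.$$

**Lemma 2.** Let $a$ and $b$ be nondecreasing functions of $Z$ with values in $[0,1]$. Then

(a) $d(b)\ge\kappa\operatorname{Var}(b)$;

(b) $\operatorname{Cov}(a,b)+t\operatorname{Cov}(\phi(a),\phi(b))\ge d(b)\operatorname{Var}(a)$ for $0\le t\le1$.

**Proof of Lemma 2.** (a) The function $b$ is a convex combination of the indicators $1\{Z>j\}$, $0\le j\le n$. Since $d$ is concave and the variance is convex, it suffices to treat one indicator, and we may take $0<j<n$. The difference of conditional means is $j/k$ if $j\le k$, and $(n-j)/(n-k)$ if $j\ge k$. Both are at least $j(n-j)/(n-1)^2=\kappa\phi(j/n)$.

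(b) Let $\delta=(a(Z')-a(Z))^+$ and $\epsilon=(b(Z')-b(Z))^+$. On $\{Z<Z'\}$,
$$|\phi(a(Z'))-\phi(a(Z))|=\delta\,|1-a(Z)-a(Z')|\le\delta(1-\delta),$$
and $|\phi(b(Z'))-\phi(b(Z))|\le\epsilon$. By (4), the left side of (b) is at least
$$E[\delta\epsilon]-E[\delta(1-\delta)\epsilon]=E[\delta^2\epsilon].$$
Now $\delta=\sum_k(a(k+1)-a(k))\,1\{Z\le k<Z'\}$. So $\delta^2$ is a nonnegative combination of indicators of events $\{Z\le k,\ Z'>l\}$ with $1\le k\le l<n$. Given such an event, $\epsilon$ has mean
$$E[b\mid Z>l]-E[b\mid Z\le k]\ \ge\ E[b\mid Z>k]-E[b\mid Z\le k]\ \ge\ d(b).$$
Therefore $E[\delta^2\epsilon]\ge d(b)E[\delta^2]=d(b)\operatorname{Var}(a)$. QED

**Proof of Theorem 1.** We prove (a) by induction on $n$, and may assume $0<\alpha,\beta<1$.

For $n=2$ both events are $\{I_1=2\}$, and equality holds. For $n=3$ we have $c_3=9/8$. If $A\subset B$, the ratio $\operatorname{Cov}(A,B)/(\phi(\alpha)\phi(\beta))$ equals $1/((1-\alpha)\beta)\ge36/25$. The order has levels $\{123\}$, $\{132,213\}$, $\{231,312\}$, $\{321\}$, each entirely below the next. So the only pairs that are not nested are the two listed in the theorem. For each of them the ratio is $(1/18)/(2/9)^2=9/8$.

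Let $n\ge4$. Put $t=\kappa/(n-2)$ and $t^*=\min(1,c_{n-1})$. Then $t<t^*$, because $n^2<(n-1)^2(n-2)$ and $n(n-2)<(n-1)^2$. For an end variable $Z$, let $a=P(A\mid Z)$, $b=P(B\mid Z)$, and
$$p=E\phi(a),\quad q=E\phi(b),\quad x=\operatorname{Var}(a),\quad y=\operatorname{Var}(b).$$
Then $\phi(\alpha)=p+x$ and $\phi(\beta)=q+y$. Lemma 1, the induction hypothesis and the conditional covariance formula give
$$\operatorname{Cov}(A,B)\ge t^*E[\phi(a)\phi(b)]+\operatorname{Cov}(a,b).$$
Applying Lemma 2(b) with $a$ and $b$ in either order, we get
$$\operatorname{Cov}(A,B)\ge(t^*-t)pq+tpq+\max\{x\,d(b),\ y\,d(a)\}. \tag{5}$$
We will deduce that
$$\operatorname{Cov}(A,B)\ge(t^*-t)pq+c_n\phi(\alpha)\phi(\beta). \tag{6}$$
Note that $tp\ge c_n\phi(\alpha)$ exactly when $p\ge(n-2)x$, and $tq\ge c_n\phi(\beta)$ exactly when $q\ge(n-2)y$.

*Step 1: $A=\{I_1>k\}$ and $Z=n+1-I_n$.* Here
$$a=\frac{n-k-1+1\{I_n\le k\}}{n-1}. \tag{7}$$
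Thus $x=\phi(\alpha)/(n-1)^2$ and $p=n(n-2)x>0$, so $tp\ge c_n\phi(\alpha)$. Lemma 2(a), applied to the indicator in (7), gives $d(a)\ge\kappa\phi(\alpha)/(n-1)=c_n\phi(\alpha)$. Hence $tpq+y\,d(a)\ge c_n\phi(\alpha)(q+y)$, and (6) follows from (5).

*Step 2: arbitrary $A,B$ and $Z=I_1$.* Step 1, applied for every $k$, shows that $d(b)\ge c_n\phi(\beta)$. Likewise $d(a)\ge c_n\phi(\alpha)$.

If $q\ge(n-2)y$, then $tpq+x\,d(b)\ge c_n\phi(\beta)(p+x)$, which gives (6). The case $p\ge(n-2)x$ is symmetric. If neither holds, we use $d(b)\ge\kappa y$ and the identity
$$tpq+\kappa xy-c_n(p+x)(q+y)=\frac{\kappa\,\big((n-2)x-p\big)\big((n-2)y-q\big)}{(n-1)(n-2)}.$$
Its right side is then positive. So (6) holds in all cases, and (2) is proved.

*Step 3: equality.* If equality holds in (2), then $pq=0$ in Step 2, say $p=0$. Then $a$ takes only the values $0$ and $1$, so $A=\{I_1>k\}$ for some $k$. Step 1 now applies. There $p>0$, so $q=0$ and $B=\{I_n\le j\}$ for some $j$. By (7),
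$$\frac{\operatorname{Cov}(A,B)}{\phi(\alpha)\phi(\beta)}=\frac{n^2}{(n-1)\max(j,k)\,(n-\min(j,k))}.$$
This equals $c_n$ exactly when $\{j,k\}=\{1,n-1\}$, which completes (a).

For (b), we may assume after changing signs that $g$ and $h$ are increasing. If $f$ is increasing, Hoeffding's formula [3] and (2) give
$$\operatorname{Cov}(g(\mathbf V),f(\mathbf V))=\iint\operatorname{Cov}(\{g>r\},\{f>s\})\,dr\,ds\ge c_nG(g)G(f).$$
Take $f=h$, and then take $f(\mathbf V)=-h(\mathbf V_i)$, which is increasing and has $G(f)=G(h)$.

By (a), equality holds in (3) for $g=1\{I_1=n\}$, with $h=1\{I_1\ne1\}$ if $i=1$ and $h=1\{I_n\ne n\}$ if $i=2$. Each of these is a nondecreasing function of a single partial sum, and so is Schur convex. QED

**Example 1.** Suppose we estimate $E[h(\mathbf V)]$ for a monotone $h$, such as the total reward in the sequencing problem of [7, Example 1]. Then
$$\operatorname{Var}\Big(\frac{h(\mathbf V)+h(\mathbf V_i)}2\Big)\le\frac{\operatorname{Var}h(\mathbf V)}2-\frac{c_n}2\,G(h)^2.$$
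So an antithetic pair is strictly better than an independent pair unless $h$ is constant. For $h(\mathbf V)=I_1$ and $i=1$, the covariance is $-(n+1)/12$ and $G(h)=(n^2-1)/(6n)$. In this case the actual gain is less than three times the guaranteed one.

## 3 Events of Given Probabilities

The extremal events in Theorem 1 have probabilities $1/n$ or $1-1/n$. For probabilities that stay fixed as $n$ grows, the exact asymptotic answer is different. Let $\psi(x)=-x\ln x$, with $\psi(0)=0$, and
$$\Phi(\alpha,\beta)=\min\{\psi(\alpha)\psi(\beta),\ \psi(1-\alpha)\psi(1-\beta)\}.$$

**Theorem 2.** There is a sequence $\varepsilon_n\to0$ such that any increasing events $A,B$, with probabilities $\alpha,\beta$, satisfy
$$\operatorname{Cov}(A,B)\ge\frac{\Phi(\alpha,\beta)-\varepsilon_n}{n}.$$
Conversely, for all $\alpha,\beta\in(0,1)$ there are increasing events $A_n,B_n$ with $P(A_n)\to\alpha$, $P(B_n)\to\beta$ and $n\operatorname{Cov}(A_n,B_n)\to\Phi(\alpha,\beta)$.

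The proof uses three lemmas and the following observations.

First, $\phi(x)\le\psi(x)\le1-x$. Also, a concave function $f$ on $[0,1]$ with $0\le f(x)\le\Lambda\min(x,1-x)$ is $\Lambda$-Lipschitz. In particular, $\Phi$ is 1-Lipschitz in each variable, and $\Phi(\alpha,\beta)\le\min(\alpha,1-\alpha,\beta,1-\beta)$.

Second, let $a,b$ be as in Lemma 2, and put $M(b)=E|b-Eb|$. The function
$$D(k)=\operatorname{Cov}(1\{Z>k\},b)=\frac1n\sum_{z\le k}(Eb-b(z)),\qquad 0\le k\le n,$$
is concave, vanishes at $0$ and $n$, and has maximum $M(b)/2$. It therefore lies above the tent function with the same peak. This gives $D(k)\ge\phi(k/n)M(b)/2$ and $\sum_kD(k)\ge nM(b)/4$. With $w_k=a(k+1)-a(k)$ we have $\operatorname{Cov}(a,b)=\sum w_kD(k)$ and $M(a)\le2\sum w_k\phi(k/n)$. Hence
$$\tfrac n4M(b)\le\operatorname{Cov}(Z,b)\le\tfrac n2M(b),\qquad \operatorname{Cov}(a,b)\ge\tfrac14M(a)M(b). \tag{8}$$

Third, suppose the entries of $\mathbf V$ are revealed one at a time, from the left or from the right, until $n'\ge2$ remain. Let $T=n-n'$, and let a subscript $m$ denote conditioning on the first $m$ entries revealed. For increasing $A$ and $B$, put
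$$\alpha_m=P_m(A),\qquad\beta_m=P_m(B),\qquad C_m=\operatorname{Cov}_m(\alpha_{m+1},\beta_{m+1}).$$
By Lemma 1, $\alpha_{m+1}$ and $\beta_{m+1}$ are conditionally nondecreasing functions of the same uniform variable, so $C_m\ge0$. Since $c_{n'}\ge1/n'$, Theorem 1 gives
$$\operatorname{Cov}(A,B)\ge\sum_{m<T}E[C_m]+\frac1{n'}E[\phi(\alpha_T)\phi(\beta_T)]. \tag{9}$$

**Lemma 3.** Let $r,s>0$ and $f(x)=\min\{r\psi(1-x),\,s\psi(x)\}$. For any random variable $b$ with values in $[0,1]$,
$$f(Eb)-Ef(b)\le\int_0^1\min\{rP(b>y),\ sP(b\le y)\}\,dy.$$

**Proof of Lemma 3.** Fix $x\in(0,1)$ and suppose that $r\psi(1-x)\le s\psi(x)$. The other case follows by reflection. Let $\ell$ be the tangent line to $y\mapsto r\psi(1-y)$ at $x$. Then $\ell\ge f$ and $\ell(x)=f(x)$. With $\lambda=-\ln(1-x)$, we have $\ell(1)=r(1-x)$ and
$$\ell(0)=r(\lambda-x)\le rx\lambda=\frac{x\,r\psi(1-x)}{1-x}\le\frac{x\,s\psi(x)}{1-x}\le sx.$$
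The function $\ell-f$ is convex and vanishes at $x$, and $f(0)=f(1)=0$. So $\ell(y)-f(y)\le r(y-x)^++s(x-y)^+$ on $[0,1]$. Consequently
$$f(Eb)-Ef(b)\le E[\ell(b)-f(b)]\le\int_0^xsP(b\le y)\,dy+\int_x^1rP(b>y)\,dy.$$
The first integrand is nondecreasing and the second is nonincreasing. Taking the infimum over $x$ proves the lemma. QED

**Lemma 4.** Fix $0<\eta<1/2$. For all large $n$, every event $A=\{I_1>k\}$, of probability $\alpha$, and every increasing $B$ of probability $\beta\in[\eta,1-\eta]$ satisfy
$$(1+\eta)\,n\operatorname{Cov}(A,B)\ge\min\{\alpha\psi(1-\beta),\ (1-\alpha)\psi(\beta)\}.$$

**Proof of Lemma 4.** Put $\Lambda=2/\eta$, $r=\psi(1-\beta)$ and $s=\psi(\beta)$, so that $r,s\in[1/\Lambda,1]$. Define the concave functions
$$u(x)=\min\{rx,\ s(1-x)\},\qquad f(x)=\min\{\psi(1-x)/r,\ \psi(x)/s\}.$$
Then $u(x)\le\min(x,1-x)$, $f(x)\le\Lambda\min(x,1-x)$ and $f(\beta)=1$. The right side of the lemma is $u(\alpha)$.

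Reveal entries from the right, with $n'=\lceil\sqrt n\rceil$. As in (7), $\alpha_{m+1}$ is conditionally a constant plus $1\{I_{n-m}\le k\}/(n-m-1)$. The event $\{I_{n-m}\le k\}$ has conditional probability $1-\alpha_m$. Conditionally, it either contains or is contained in each event $\{\beta_{m+1}>y\}$. Therefore
$$\begin{aligned}(n-m-1)C_m&=\int_0^1\min\{\alpha_mP_m(\beta_{m+1}>y),\ (1-\alpha_m)P_m(\beta_{m+1}\le y)\}\,dy\\&\ge u(\alpha_m)\big(f(\beta_m)-E_mf(\beta_{m+1})\big).\end{aligned}$$
The last step uses Lemma 3, together with $\alpha_m\ge u(\alpha_m)/r$ and $1-\alpha_m\ge u(\alpha_m)/s$.

Write $u_m=u(\alpha_m)$ and $f_m=f(\beta_m)$. Concavity gives $u_m\ge E_mu_{m+1}$. By (4) and the Lipschitz bounds, $|\operatorname{Cov}_m(u_{m+1},f_{m+1})|\le\Lambda C_m$. Hence
$$\begin{aligned}u_mf_m-E_m[u_{m+1}f_{m+1}]&=u_m(f_m-E_mf_{m+1})+(u_m-E_mu_{m+1})E_mf_{m+1}-\operatorname{Cov}_m(u_{m+1},f_{m+1})\\&\le(n+\Lambda)C_m+\Lambda(u_m-E_mu_{m+1}).\end{aligned}$$
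Take expectations and sum over $m<T$. We have $u_Tf_T\le4\Lambda\phi(\alpha_T)\phi(\beta_T)$, and $4\Lambda n'\le n$ for large $n$. So (9) gives
$$u(\alpha)\le(n+\Lambda)\operatorname{Cov}(A,B)+\Lambda\big(u(\alpha)-Eu(\alpha_T)\big). \tag{10}$$

It remains to bound the last term. The variable $\alpha_T$ is the fraction of $I_1,\dots,I_{n'}$ that exceed $k$, so $\operatorname{Var}(\alpha_T)\le\phi(\alpha)/n'$. Let $x_0=s/(r+s)$, so that $u(x)=rx-(r+s)(x-x_0)^+$. If $\alpha\le x_0$, then $u(\alpha)=r\alpha$ and
$$\begin{aligned}u(\alpha)-Eu(\alpha_T)&=(r+s)E(\alpha_T-x_0)^+\le\frac{r+s}{x_0}E\big[\alpha_T|\alpha_T-\alpha|\big]\\&\le\frac{r+s}{x_0}\Big(\frac{\alpha}{n'}+\frac{\alpha}{\sqrt{n'}}\Big)\le\frac{8\Lambda^2}{\sqrt{n'}}\,u(\alpha).\end{aligned}$$
By reflection, the final bound also holds if $\alpha\ge x_0$. Inserting it in (10) proves the lemma. QED

The next lemma says that an increasing event of moderate probability cannot depend only weakly on all four end variables.

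**Lemma 5.** Fix $0<\eta<1/2$ and $K\ge1$. For all large $n$ and every increasing $B$ of probability $\beta\in[\eta,1-\eta]$, some end variable $Z$ satisfies $M(P(B\mid Z))\ge K/n$.

**Proof of Lemma 5.** Suppose all four quantities are less than $K/n$. Reveal entries from the left, with $n'=\lceil\rho n\rceil$ and $\rho=\eta/(16K)$. We derive contradictory bounds on $\operatorname{Var}(\beta_T)$. All error terms are uniform in $B$.

*Step 1: the variance is large.* Let $A=\{I_n\le n/2\}$. By assumption, $\operatorname{Cov}(A,B)\le K/(2n)$. Since $\alpha_T\to1/2$ in probability, (9) gives $E\phi(\beta_T)\le2K\rho+o(1)$. Thus
$$\operatorname{Var}(\beta_T)=\phi(\beta)-E\phi(\beta_T)\ge3\eta/8-o(1). \tag{11}$$

*Step 2: the possible jumps are small on average.* Let $\tau_m^+$ be the value of $\beta_{m+1}-\beta_m$ when $I_{m+1}$ is the largest remaining value. Let $-\tau_m^-$ be its value when $I_{m+1}$ is the smallest. Then $|\beta_{m+1}-\beta_m|\le\tau_m^++\tau_m^-$. We claim that
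$$\sum_{m<T}E[\tau_m^++\tau_m^-]=o(n). \tag{12}$$

Let $L=\lfloor\sqrt n\rfloor$ and $H=\sum_{v>n-L}1\{J_v\le T\}$. Interchanging the values $v$ and $n$ shows that $P(B,\,J_v\le T)\le P(B,\,J_n\le T)$. Hence
$$\operatorname{Cov}(B,H)\le L\operatorname{Cov}(B,\{J_n\le T\})\le LK/(2n).$$
If $L_m$ of the $L$ largest values are unrevealed at time $m$, then $E_mH=L-L_mn'/(n-m)$. Summing the covariances of martingale increments gives
$$\operatorname{Cov}(B,H)=\sum_{m<T}\frac{n'}{n-m-1}\,E\big[\operatorname{Cov}_m(\beta_{m+1},1\{I_{m+1}>n-L\})\big].$$
The conditional covariance here is $D(n-m-L_m)\ge0$, where $D$ is formed from $\beta_{m+1}$ and the rank of $I_{m+1}$ among the $n-m$ remaining values. Also $D(n-m-1)=\tau_m^+/(n-m)$, and $L\le n'/2$ for large $n$. By concavity of $D$, the conditional covariance is therefore at least $\tau_m^+/(2n)$ whenever $L_m\ge1$. Since $P(L_m=0)\le(1-\rho)^L$, we obtain
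$$\sum_{m<T}E\tau_m^+\le LK/\rho+n(1-\rho)^L=o(n).$$
The increasing event $\{\mathbf V_2\notin B\}$ satisfies the same assumptions as $B$. Applying the argument to it bounds the terms $\tau_m^-$ and proves (12).

*Step 3: the variance is small.* Let $W_m$ be the conditional covariance of $B$ with the difference between the first and last entries of the permutation of ranks that remains at time $m$. By (8), $W_0\le K$ and
$$0\le E_m|\beta_{m+1}-\beta_m|\le4W_m/(n-m).$$

We check that $W_0,\dots,W_T$ is a supermartingale. Interchanging the first two entries shows that $\operatorname{Cov}(B,I_1-I_2)\ge0$. As $E[I_2-I_n\mid I_1]=0$, it follows that
$$W_0\ge\operatorname{Cov}(B,I_2-I_n)=E[\operatorname{Cov}_1(B,I_2-I_n)].$$
Now $I_2-I_n$ equals the difference of the two ranks plus $1\{I_2>I_1\}-1\{I_n>I_1\}$. By Lemma 1, this added term has nonnegative conditional covariance with $B$. So $W_0\ge EW_1$, and the same argument applies at each later step.

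Let $K'=8K/\eta$. Let $\sigma$ be the first $m<T$ with $W_m>K'$, or $T$ if there is none. The maximal inequality gives $P(\sigma<T)\le\eta/8$. Therefore, by (12),
$$\operatorname{Var}(\beta_T)\le P(\sigma<T)+E(\beta_\sigma-\beta)^2\le\frac\eta8+\frac{4K'}{\rho n}\sum_{m<T}E[\tau_m^++\tau_m^-]=\frac\eta8+o(1).$$
This contradicts (11) for large $n$. QED

**Proof of Theorem 2.** Fix $0<\eta<1/2$, and let $K=4/\eta$. Choose $n_0\ge2$ so that Lemmas 4 and 5 hold for $n>n_0$, and let $N\ge4n_0/\eta^2$. We show by induction on $n\le N$ that all increasing $A,B$ satisfy
$$(1+2\eta)N\operatorname{Cov}(A,B)\ge\Phi(\alpha,\beta)-\eta. \tag{13}$$
Taking $n=N$ then proves the lower bound, since $\eta$ is arbitrary.

If $\alpha$ or $\beta$ lies outside $[\eta,1-\eta]$, the right side of (13) is at most zero. So assume both lie inside. If $n\le n_0$, Theorem 1 gives $N\operatorname{Cov}(A,B)\ge N\eta^2/(4n_0)\ge1$, which suffices.

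Let $n>n_0$. By symmetry, we may assume that the end variable supplied by Lemma 5 is $I_1$. Put $a=P(A\mid I_1)$, $b=P(B\mid I_1)$ and $C=\operatorname{Cov}(a,b)$. Since $M(b)\ge K/n$, the Lipschitz property and (8) give
$$E\Phi(\alpha,b)-E\Phi(a,b)\le M(a)\le\eta nC.$$
Each event $\{b>y\}$ has the form $\{I_1>k\}$. Lemma 3, followed by Lemma 4 with $A$ as the general event, gives
$$\begin{aligned}\Phi(\alpha,\beta)-E\Phi(\alpha,b)&\le\int_0^1\min\{\psi(1-\alpha)P(b>y),\ \psi(\alpha)P(b\le y)\}\,dy\\&\le(1+\eta)n\int_0^1\operatorname{Cov}(A,\{b>y\})\,dy=(1+\eta)nC.\end{aligned}$$
Thus $(1+2\eta)NC\ge\Phi(\alpha,\beta)-E\Phi(a,b)$. The induction hypothesis gives
$$(1+2\eta)N\,E[\operatorname{Cov}(A,B\mid I_1)]\ge E\Phi(a,b)-\eta.$$
Adding these two inequalities yields (13).

For the converse, put $\lambda=-\ln(1-\alpha)$, $\mu=-\ln(1-\beta)$, $r=\lfloor\sqrt{\lambda n}\rfloor$ and $s=\lfloor\sqrt{\mu n}\rfloor$. Let $A_n$ be the event that one of the first $r$ entries exceeds $n-r$. Let $B_n$ be the event that one of the last $s$ entries is at most $s$. Both are increasing. Writing $(n)_i$ for the falling factorial, let
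$$S_i=\binom ri\frac{(r)_i}{(n)_i},\qquad S_j'=\binom sj\frac{(s)_j}{(n)_j}.$$
Take $n$ so large that $r+s\le n/2$. Inclusion-exclusion gives $P(A_n^c)=\sum_i(-1)^iS_i$, $P(B_n^c)=\sum_j(-1)^jS_j'$, and
$$n\operatorname{Cov}(A_n,B_n)=\sum_{i\le r,\ j\le s}(-1)^{i+j}S_iS_j'\cdot n\Big(\frac{(n)_j}{(n-i)_j}-1\Big).$$
The terms $S_i$ and $S_j'$ are bounded by, and converge to, $\lambda^i/i!$ and $\mu^j/j!$. The factor $n((n)_j/(n-i)_j-1)$ converges to $ij$, and lies between $0$ and $n(e^{2ij/n}-1)\le2ij\,e^{2\sqrt{\lambda\mu}}$. By dominated convergence, $P(A_n)\to\alpha$, $P(B_n)\to\beta$ and
$$n\operatorname{Cov}(A_n,B_n)\to\lambda e^{-\lambda}\mu e^{-\mu}=\psi(1-\alpha)\psi(1-\beta).$$

To obtain the limit $\psi(\alpha)\psi(\beta)$ instead, carry out this construction for $1-\alpha$ and $1-\beta$. Then use the increasing events $\{\mathbf V_1\notin A_n\}$ and $\{\mathbf V_1\notin B_n\}$, which have the same covariance as $A_n$ and $B_n$. QED

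**Remark:** Applying Theorem 2 to $A$ and $\{\mathbf V_i\notin B\}$ gives its antithetic form. For increasing $A,B$ and $i=1,2$,
$$P(\mathbf V\in A,\ \mathbf V_i\in B)\le\alpha\beta-\frac{\Phi(\alpha,1-\beta)-\varepsilon_n}{n}.$$
The coefficient $\Phi(\alpha,1-\beta)$ is best possible for every pair of limiting probabilities in $(0,1)$.

## 4 Random Subsets

Let $1\le k\le n/2$. Draw $k$-element subsets $R_1,R_2,\dots$ of $\{1,\dots,n\}$, each uniformly from the elements not yet used. A function of a $k$-element set is increasing if replacing an element by a larger one outside the set never decreases it. Define $G(g)$ as before, using a uniform $k$-element set. The next result strengthens [7, Theorem 3], which gives the upper bound zero for $g=h$. We use the same reduction to permutations.

**Theorem 3.** If $g$ and $h$ are both increasing or both decreasing, then for $i\ne j$,
$$\operatorname{Cov}(g(R_i),h(R_j))\le-c_n\,G(g)\,G(h).$$

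**Proof:** Suppose both are increasing. Then $g(\{I_1,\dots,I_k\})$ and $h(\{I_1,\dots,I_k\})$ are increasing functions of $\mathbf V$. The sets formed by the first $k$ entries of $\mathbf V$ and of $\mathbf V_1$ are distributed as the pair $(R_i,R_j)$. Now apply (3). QED

**Remark:** For $g(R)=1\{n\in R\}$ and $h(R)=1\{1\notin R\}$, the covariance is
$$-\frac{k^2}{n^2(n-1)}=-\Big(\frac{n-1}{n-k}\Big)^2c_n\,G(g)\,G(h).$$
So the constant in Theorem 3 is exact for $k=1$, asymptotically exact for $k=o(n)$, and always within a factor of four of the best one. We have not determined the exact constant for $k\ge2$.
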